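\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Tc}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title{Improved error estimates and lower bounds for a nonconforming method for gradient constrained optimal control on convex polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

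\noindent\textbf{Abstract.} {\small We study the bubble enriched Morley method of Porwal and Shakya for the distributed control of the Poisson equation with Lipschitz control bounds $u_a<u_b$ and the state constraint $|\nabla y|\le1$. The order previously stated for this method in the $H^2$-type energy norm is below $1/2$. On a convex polygon, and under the Slater condition, we prove the order $4/5$ for constant bounds with $u_a\le0\le u_b$. For variable bounds we prove the order $2/3$ up to a factor $|\log h|^{1/2}$, provided that $u_a<0<u_b$ at the boundary points, if any, where the gradient constraint is active. Both estimates carry an approximation term for the corner singularities. It does not lower the order if the mesh is suitably graded or if all angles are less than $5\pi/9$. Examples on uniform meshes show that neither exponent can be increased, and that without a condition at the boundary the error can exceed $ch^{2/5}$.}

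\medskip
\noindent\textbf{Key words.} Optimal control, gradient constraint, control constraint, nonconforming finite elements, fourth order variational inequality, sharp error estimates.

\medskip
\noindent\textbf{AMS subject classifications.} 49K20, 49M25, 65N15, 65N30.

\section{Introduction}

The finite element analysis of elliptic control problems with bounds on the control goes back to Falk \cite{Falk}. Pointwise bounds on the state are harder to treat because their multipliers are measures. Error estimates for such problems were proved by Deckelnick and Hinze \cite{DH}, and Casas, Mateos and Vexler \cite{CMV} obtained better ones from additional regularity of the adjoint state. One may also eliminate the control and discretize a fourth order variational inequality for the state \cite{LGY,BS}. Brenner, Gudi, Porwal and Sung \cite{BGPS} did this with the Morley element for simultaneous state and control bounds.

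For bounds on the gradient of the state, optimality conditions were derived by Casas and Fern\'andez \cite{CF}. Deckelnick, G\"unther and Hinze \cite{DGH} used the lowest order Raviart--Thomas element and obtained, in the presence of control bounds, the order $1/2$ up to a logarithm for the control in $L^2$. G\"unther and Hinze \cite{GH} and Ortner and Wollner \cite{OW} treated conforming elements and an $L^r$ control cost, with orders below $1/2$. Brenner, Sung and Wollner \cite{BSW} proved $H^3$ regularity and first order convergence in one dimension, and left higher dimensions open. In two dimensions, the published orders for the control that we know of do not exceed $1/2$.

The work closest to ours is that of Porwal and Shakya \cite{PS}. They use the bubble enriched Morley element of Nilssen, Tai and Winther \cite{NTW} and impose both constraints on element averages. Their main result \cite[Theorem 4.1]{PS} is an energy norm estimate of order $\min\{\gamma-\delta,1-\gamma-\delta,\gamma\}$, where $\gamma$ is a regularity index and $\delta>0$. This order is always less than $1/2$. Our aim is to find the true order of the same method.

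The problem is to
\begin{equation}\label{problem}
\text{minimize}\quad \frac12\int_\Omega(y-y_d)^2\,dx+\frac\beta2\int_\Omega u^2\,dx
\end{equation}
over $(y,u)\in H_0^1(\Omega)\times L^2(\Omega)$, subject to
\begin{equation}\label{constraints}
-\Delta y=u,\qquad |\nabla y|\le1,\qquad u_a\le u\le u_b\qquad\text{in }\Omega .
\end{equation}
Here $\beta>0$, $y_d\in L^2(\Omega)$, $u_a,u_b\in W^{1,\infty}(\Omega)$ and $u_a<u_b$ on $\bar\Omega$. As in \cite{PS}, we assume the Slater condition. The domain $\Omega\subset\R^2$ is a convex polygon. Although a smooth boundary is assumed in \cite{PS}, the method there uses an exact triangulation and the identity $\int_\Omega\Delta v\,\Delta w=\int_\Omega D^2v:D^2w$ on $H^2\cap H_0^1$. This identity holds on polygons and needs a curvature term on curved domains, for which we make no claim.

Let $(y^*,u^*)$ be the solution, and let $\Cc=\{x\in\bar\Omega:|\nabla y^*(x)|=1\}$. We use one of two conditions.
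\begin{itemize}
\item[(A)] The bounds are constants and $u_a\le0\le u_b$.
\item[(B)] $u_a<0<u_b$ on $\Cc\cap\partial\Omega$.
\end{itemize}
Condition (B) is void when $\Cc\subset\Omega$. Nothing is assumed about the shape of the active sets. Theorem \ref{main} shows that the discrete state satisfies
\[
\|y^*-y_h^*\|_h\le C(h^{4/5}+\Theta_h)\ \text{ under (A)},\qquad
\|y^*-y_h^*\|_h\le C(h^{2/3}|\log h|^{1/2}+\Theta_h)\ \text{ under (B)}.
\]
Here $\Theta_h$ is the $L^2$ error of the best piecewise constant approximation of $D^2y^*$. It is $O(h^{4/5})$ if all angles are less than $5\pi/9$, and on every convex polygon if the mesh is suitably graded. The order $4/5$ also holds under (B) when the control bounds are inactive on $\Cc$. We prove by examples that the exponents $4/5$ and $2/3$ are best possible. If (A) and (B) both fail we prove no upper bound, but we show that the error can then exceed $ch^{2/5}$.

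The proof tests the discrete constraints with multipliers smoothed on a scale $\rho\gg h$. Smoothing violates complementarity only by $O(\rho^2)$, up to a logarithm under (B). The order is then decided by the growth of the smoothed multipliers, which we bound in Lemmas \ref{density} and \ref{rough}.

Several tools are borrowed. Testing with a resolvent that preserves the constraint is the method of Brezis and Stampacchia \cite{BrSt}. Combining the optimality system with an enriching operator follows \cite{BS,BGPS,PS}, and for enriching operators that preserve averages see \cite{Gal}. Comparison with a dual field is familiar from total variation problems \cite{CP}. The symmetrization in Lemma \ref{rough} is the one used for vortex sheets \cite{Sch}.

Section 2 contains the optimality conditions and the regularity results. Section 3 describes the method and its interpolation and enriching operators. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

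\section{The control problem}

In this section we derive the optimality system and the properties of its multipliers.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the product of $L^2(\Omega)$, and use the latter also for duality. We put $f_\pm=\max\{\pm f,0\}$. The constants $C,c>0$ may depend on the data and on the shape regularity of the mesh, but not on $h$ or on the auxiliary parameters $\rho,\eps,t$. A \emph{cutoff} is a smooth function with values in $[0,1]$.

Since $\Omega$ is a convex polygon, we can fix $r>2$ such that $-\Delta$ is an isomorphism from
\[
X=W^{2,r}(\Omega)\cap H_0^1(\Omega)\subset C^1(\bar\Omega)
\]
onto $L^r(\Omega)$; the same holds for $r=2$ \cite[Chapter 4]{Gri}. The gradient of a function in $X$ vanishes at the corners. Problem \eqref{problem}--\eqref{constraints} amounts to minimizing $J(v)=\frac12\Ac(v,v)-(y_d,v)$ over
\[
\Kc=\{v\in X:\ |\nabla v|\le1,\ u_a\le-\Delta v\le u_b\},
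\]
where
\[
\Ac(v,w)=\beta(\Delta v,\Delta w)+(v,w)=\beta(D^2v,D^2w)+(v,w).
\]
The Slater condition says that there is $y_S\in\Kc$ with $\max_{\bar\Omega}|\nabla y_S|<1$. The set $\Kc$ is convex and closed in $H^2$, so the minimizer $y^*$ exists and is unique. The compact set $\Cc$ contains no corner. Put
\[
g=y_d-y^*,\qquad \ell(v)=\Ac(y^*,v)-(y_d,v)=\beta(u^*,-\Delta v)-(g,v),
\]
and let $P(w)=\max\{u_a,\min\{u_b,w\}\}$. The following conditions are standard, cf.\ \cite{CF}.

\begin{theorem}\label{thm:kkt}
A function $y^*\in\Kc$, with $u^*=-\Delta y^*$, is the minimizer if and only if there are $\lambda\in L^{r'}(\Omega)$ and a finite measure $\mu\ge0$ supported in $\Cc$ such that
\begin{gather}
\ell(v)+(\lambda,-\Delta v)+\int\nabla y^*\cdot\nabla v\,d\mu=0\qquad\forall v\in X,\label{kkt}\\
\lambda_+(u_b-u^*)=\lambda_-(u^*-u_a)=0.\label{compl}
\end{gather}
\end{theorem}

\begin{proof}
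The conditions give $\ell(v-y^*)\ge0$ for $v\in\Kc$, so they are sufficient. Conversely, apply the convex multiplier rule \cite[Section 8.3]{Lue} to the constraint $\frac12(|\nabla v|^2-1)\le0$ in $C(\bar\Omega)$, which $y_S$ satisfies strictly. This gives $\mu$. Define $\lambda\in L^{r'}$ by \eqref{kkt}. Minimality of the Lagrangian means that $(\lambda,u-u^*)\le0$ whenever $u_a\le u\le u_b$, which is \eqref{compl}.
\end{proof}

The adjoint state $q=\beta u^*+\lambda$ satisfies $u^*=P(q/\beta)$. If $\psi$ is smooth and vanishes near $\Cc$, then \eqref{kkt} gives
\[
(\psi q,-\Delta v)=(\psi g+q\Delta\psi,v)+2(q\nabla\psi,\nabla v)\qquad\forall v\in X.
\]
The right side is bounded by $C\|\Delta v\|$, so $\psi q\in L^2$ for all such $\psi$. Using this information twice more in the same identity, we get
\begin{equation}\label{offC}
\psi q\in H^2(\Omega)\cap H_0^1(\Omega).
\end{equation}
Thus $u^*$ and $\lambda$ are of class $W^{1,r}$ away from $\Cc$, up to the boundary.

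To study them near $\Cc$, let $K_0=\{v\in H_0^1(\Omega):|\nabla v|\le1\}$. For $t>0$ let $R_t=(I-t\Delta)^{-1}$ with the Dirichlet condition. Recall that $R_tv\to v$ in $H_0^1$ as $t\to0$ if $v\in H_0^1$. The next lemma is classical, cf.\ \cite{BrSt}.

\begin{lemma}\label{resolvent}
$R_tK_0\subset K_0$.
\end{lemma}

\begin{proof}
Let $v\in K_0$. The function $d=\dist(\cdot,\partial\Omega)$ is concave and $|v|\le d$, so $|R_tv|\le d$ by the maximum principle. For $z\in\R^2$, the function $w=R_tv(\cdot+z)-R_tv$ satisfies $w-t\Delta w\le|z|$ in $\Omega\cap(\Omega-z)$. On the boundary of this set one of $x$ and $x+z$ lies on $\partial\Omega$, so $w\le|z|$ there. Hence $w\le|z|$ throughout.
\end{proof}

\begin{proposition}\label{reg}
\emph{(i)} Under \emph{(A)}, we have $u^*\in H_0^1(\Omega)$, and the multipliers can be chosen with $\lambda\in H_0^1(\Omega)$.

\emph{(ii)} If $u_a<0<u_b$ on all of $\partial\Omega$, then $u^*\in H_0^1(\Omega)\cap C(\bar\Omega)$. This holds for the minimizer of $J$ even if $y_d$ belongs only to $W^{-1,r}(\Omega)=(W_0^{1,r'}(\Omega))'$.
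\end{proposition}

\begin{proof}
\emph{Step 1. Penalization of the control bounds.} Let $y_\eps$ minimize
\[
J_\eps(v)=J(v)+\frac1{2\eps}\|-\Delta v-P(-\Delta v)\|^2
\]
over $K_0\cap H^2(\Omega)$. Put
\[
u_\eps=-\Delta y_\eps,\qquad g_\eps=y_d-y_\eps,\qquad F(w)=\beta w+\eps^{-1}(w-P(w)),\qquad q_\eps=F(u_\eps).
\]
From $J_\eps(y_\eps)\le J(y^*)$ and weak lower semicontinuity, $y_\eps\rightharpoonup y^*$ in $H^2$ and $\|u_\eps-P(u_\eps)\|\to0$. Moreover,
\begin{equation}\label{vieps}
(q_\eps,-\Delta(v-y_\eps))\ge(g_\eps,v-y_\eps)\qquad\forall v\in K_0\cap H^2(\Omega).
\end{equation}
Let $w_t=R_tu_\eps$. Then $R_ty_\eps=y_\eps-tw_t$ and $-\Delta w_t=(u_\eps-w_t)/t$. In both cases $F(0)=0$ on $\partial\Omega$, so $F(w_t)\in H_0^1$. The monotonicity of $F$ and \eqref{vieps} with $v=R_ty_\eps$ yield
\[
\beta\|\nabla w_t\|^2-\frac C\eps\|\nabla w_t\|\le(F(w_t),-\Delta w_t)\le(q_\eps,-\Delta w_t)\le(g_\eps,w_t).
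\]
Letting $t\to0$, we find $u_\eps,q_\eps\in H_0^1$.

\emph{Step 2. Admissible test functions.} Put $L_\eps(v)=(\nabla q_\eps,\nabla v)-(g_\eps,v)$. By Lemma \ref{resolvent}, \eqref{vieps} extends to $L_\eps(v-y_\eps)\ge0$ for all $v\in K_0$. Take $v=y_S+cy_\eps$ with $c=1-\max|\nabla y_S|$. By convexity,
\[
-cL_\eps(y_\eps)\le L_\eps(y_S-y_\eps)\le J(y_S)-J_\eps(y_\eps)\le C.
\]
Suppose that $\phi\in H_0^1$ satisfies $\nabla\phi=a\nabla w_t+b$ with $0\le a\in L^\infty$ and $|b|\le M$. Then
\[
\nabla(y_\eps-s\phi)=\Big(1-\frac{sa}t\Big)\nabla y_\eps+\frac{sa}t\nabla R_ty_\eps-sb .
\]
So $(y_\eps-s\phi)/(1+sM)\in K_0$ for small $s>0$, and consequently
\begin{equation}\label{key}
L_\eps(\phi)\le-ML_\eps(y_\eps)\le CM.
\end{equation}
Below, $\phi$ is a Lipschitz function of $x$ and $w_t$. As $t\to0$ it converges weakly in $H_0^1$ to the same function of $x$ and $u_\eps$, and \eqref{key} passes to the limit.

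\emph{Step 3. Proof of} (i). For constant bounds we may take $\phi=F(w_t)$ and $M=0$. This gives $\|\nabla q_\eps\|^2\le(g_\eps,q_\eps)$, so $q_\eps\rightharpoonup q$ in $H_0^1$ along a sequence. Since $P(u_\eps)=P(q_\eps/\beta)$, we have $u^*=P(q/\beta)$. Since $y_\eps\to y^*$ in $H^1$, the function $y^*$ minimizes $v\mapsto(\nabla q,\nabla v)-(g,v)$ over $K_0\cap X$. The multiplier rule, with the Slater point $0$, provides $\mu$. Then \eqref{kkt} and \eqref{compl} hold with $\lambda=q-\beta u^*\in H_0^1$.

\emph{Step 4. The $H^1$ bound in} (ii). For small $c>0$, the function $u_0=\max\{u_a+c,\min\{u_b-c,0\}\}$ vanishes on $\partial\Omega$ and satisfies $u_a<u_0<u_b$. Let $\Psi(x,\cdot)$ be the piecewise linear function with values $-1,0,1$ at $u_a(x),u_0(x),u_b(x)$, continued by constants. For $w\in H_0^1$ we have $\Psi(\cdot,w)\in H_0^1$ and $\nabla\Psi(\cdot,w)=a\nabla w+b$. Here $c\le a\le C$ and $|b|\le C$ on $\{u_a<w<u_b\}$, and $a$ and $b$ vanish elsewhere.

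On $D=\{u_a<u_\eps<u_b\}$ we have $\nabla q_\eps=\beta\nabla u_\eps$ a.e. Hence \eqref{key} gives
\[
\|\nabla u_\eps\|_{L^2(D)}^2\le C+C\|\nabla u_\eps\|_{L^2(D)} .
\]
So $\hat u_\eps=P(u_\eps)$ is bounded in $H_0^1$, and $u^*\in H_0^1$.

\emph{Step 5. Continuity in} (ii). Extend $u_\eps$, $\hat u_\eps$ and $w_t$ by zero. Fix $x_0\in\bar\Omega$ and $\delta>0$, and write $B_s=B_s(x_0)$. Let $s_0$ be so small that $u_a$ and $u_b$ oscillate by less than $\delta$ on $\bar B_{s_0}\cap\bar\Omega$, and that $\bar B_{s_0}\subset\Omega$ if $x_0\in\Omega$. As in the Courant--Lebesgue lemma,
\[
\int_{s_0^2}^{s_0}\big(\osc_{\partial B_s}\hat u_\eps\big)^2\,\frac{ds}s\le2\pi\|\nabla\hat u_\eps\|^2\le C .
\]
Also, along a sequence $t\to0$, we have $w_t\to u_\eps$ in $H^1(\partial B_s)$ for almost every $s$. If $s_0$ is small, independently of $\eps$, we can therefore choose $B=B_s$ with $s_0^2<s<s_0$ such that $\osc_{\partial B}\hat u_\eps\le\delta$ and $w_t\to u_\eps$ uniformly on $\partial B$. Let $k=\max_{\partial B}\hat u_\eps$, and note that $k\ge0$ if $x_0\in\partial\Omega$.

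We claim that $\hat u_\eps\le k+4\delta$ in $B\cap\Omega$. This is clear if $u_b\le k+3\delta$ somewhere in $\bar B\cap\bar\Omega$. Otherwise $u_a<k+\delta$ and $u_b>k+3\delta$ there, and $u_\eps\le k$ on $\partial B$. For $k+\delta\le l<l'\le k+3\delta$ put
\[
\phi_l=1_B\min\{(u_\eps-l)_+,\,k+3\delta-l\},\qquad A_l=B\cap\{u_\eps>l\}.
\]
With $w_t$ in place of $u_\eps$ and $t$ small, $\phi_l$ is admissible in \eqref{key} with $M=0$. Hence
\[
\beta\|\nabla\phi_l\|^2\le(g_\eps,\phi_l)\le C|A_l|^{1/2-1/r}\|\nabla\phi_l\| .
\]
The Sobolev inequality $\|\phi_l\|\le C\|\nabla\phi_l\|_{L^1}$ now gives
\[
(l'-l)|A_{l'}|\le\|\phi_l\|_{L^1}\le C|A_l|\,\|\nabla\phi_l\|\le C|A_l|^{3/2-1/r}.
\]
The last exponent exceeds one. By Stampacchia's iteration lemma \cite[Chapter II, Lemma B.1]{KS}, $|A_l|=0$ for $l=k+\delta+C|B|^{1/2-1/r}$. This level is below $k+2\delta$ for small $s_0$, and the claim follows.

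The same argument from below shows that $\hat u_\eps$ oscillates by at most $9\delta$ on $B_{s_0^2}\cap\Omega$. This bound passes to $u^*$.
\end{proof}

The sign condition is needed only on $\Cc$.

\begin{corollary}\label{local}
Under \emph{(B)}, $u^*\in H^1(\Omega)\cap C(\bar\Omega)$, and $u^*=0$ on $\partial\Omega$ near $\Cc$.
\end{corollary}

\begin{proof}
We change the problem away from $\Cc$. Choose cutoffs with $\zeta_1=1$ near $\Cc$ and $\zeta_2=1$ near $\supp\zeta_1$, such that $\partial_n\zeta_2=0$ on $\partial\Omega$ and $u_a<0<u_b$ on $\partial\Omega\cap\supp\zeta_2$. Choose $y^\circ\in X$ with $\Delta y^\circ\in C_c^\infty(\Omega)$, so close to $y^*$ that
\[
\bar y=\zeta_2y^*+(1-\zeta_2)y^\circ
\]
satisfies $|\nabla\bar y|<1$ off $\Cc$. The function
\[
\bar u=-\Delta\bar y=\zeta_2u^*-(1-\zeta_2)\Delta y^\circ-2\nabla\zeta_2\cdot\nabla(y^*-y^\circ)-(y^*-y^\circ)\Delta\zeta_2
\]
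is bounded. Put $\bar q=\beta\bar u+\zeta_1\lambda$. By \eqref{offC}, $u^*=\lambda=0$ on $(\partial\Omega\setminus\Cc)\cap\supp\zeta_2$. So, away from $\Cc$, both $\bar q$ and $q$ are of class $W^{1,r}$ with zero trace. They agree near $\Cc$, and hence $\bar q-q\in W_0^{1,r}(\Omega)$. Define
\[
\bar y_d=\bar y+g-\Delta(\bar q-q),\qquad \bar u_a=u_a-M\dist(\cdot,\supp\zeta_1),\qquad \bar u_b=u_b+M\dist(\cdot,\supp\zeta_1).
\]
For large $M$ we have $\bar u_a<0<\bar u_b$ on $\partial\Omega$, and $\bar u_a+1\le\bar u\le\bar u_b-1$ on $\supp(1-\zeta_2)$. For these data, $\bar y$ satisfies \eqref{kkt} and \eqref{compl} with the multipliers $\zeta_1\lambda$ and $\mu$, so it is the minimizer. The function $\bar y+s(y_S-y^*)$ is a Slater point for small $s>0$.

Proposition \ref{reg}(ii) gives $\bar u\in H_0^1\cap C(\bar\Omega)$. Since $\bar u=u^*$ near $\Cc$, the assertion follows from \eqref{offC}.
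\end{proof}

\noindent\textbf{A splitting of $\lambda$.} We write $\lambda=\lambda^0+\lambda^1$. Under (A), we take the multipliers of Proposition \ref{reg}(i) and $\lambda^1=0$. Under (B), we take $\lambda^1=\zeta_1\lambda$ with $\zeta_1$ as above. By the continuity of $u^*$, the support of $\lambda^1$ is a compact subset of $\Omega$. If $u_a<u^*<u_b$ on $\Cc$, we shrink $\supp\zeta_1$ so that $\lambda^1=0$.

In all cases, $\lambda^0$ and $\lambda^1$ satisfy \eqref{compl}, $\lambda^0\in H^1$, and $\beta u^*+\lambda^0\in H_0^1$. Under (B) the last function is $\beta\zeta_1u^*+(1-\zeta_1)q$. Put
\[
\Lambda(v)=(\lambda^1,-\Delta v)+\int\nabla y^*\cdot\nabla v\,d\mu .
\]
By \eqref{kkt}, $\Lambda(v)=(g,v)-(\nabla(\beta u^*+\lambda^0),\nabla v)$. Thus
\begin{equation}\label{Lambda}
-\ell(v)=(\lambda^0,-\Delta v)+\Lambda(v),\qquad|\Lambda(v)|\le C\|v\|_{H^1(\Omega)}\qquad\forall v\in X.
\end{equation}

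Fix a radial function $0\le\eta\in C_c^\infty(B_1(0))$ with integral one that is positive on $\bar B_{1/2}(0)$. Put $\eta_\rho=\rho^{-2}\eta(\cdot/\rho)$ and $f_\rho=\eta_\rho*f$. Besides $\|\nabla\lambda^1_\rho\|$, the error depends on
\[
I(\rho)=\int\mu(B_\rho(x))\,d\mu(x),\qquad\omega(\rho)=\sup_{|z|\le\rho}\|\lambda^1(\cdot+z)-\lambda^1\|_{L^1(\R^2)} .
\]

\begin{lemma}\label{density}
If $\lambda^1=0$, then $I(\rho)\le C\rho$.
\end{lemma}

\begin{proof}
Let $x_0\in\Cc$ and $B=B_{4\delta}(x_0)$ with $\delta$ small. If $x_0\in\Omega$, take $B\subset\Omega$, $\tilde y=y^*$ and $\tilde\mu=\mu$. If $x_0\in\partial\Omega$, let $x\mapsto\bar x$ be the reflection in the side containing $x_0$. Let $\tilde y\in C^1(B)$ be the odd extension of $y^*$, and let $\tilde\mu$ be the sum of $\mu$ and its mirror image. Applying \eqref{Lambda} to $w$, respectively to $w(x)-w(\bar x)$, we get
\begin{equation}\label{divest}
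\int\nabla\tilde y\cdot\nabla w\,d\tilde\mu\le C\|w\|_{H^1(B)}\qquad\forall w\in C_c^\infty(B).
\end{equation}
After rotating the coordinates and decreasing $\delta$, we have $|\nabla\tilde y-e_1|\le1/8$ on $B$.

Let $\rho<\delta$, $\langle x\rangle=(\rho^2+|x|^2)^{1/2}$ and $s(x)=x_1/\langle x\rangle$. Put $k=G(s)$, where $G$ is smooth, $G'>0$ on $(-3/4,3/4)$ and $G'=0$ elsewhere. We have $\partial_1s=(1-s^2)/\langle x\rangle$ and $|\nabla s|\le2/\langle x\rangle$. So $\xi\cdot\nabla s\ge3/(16\langle x\rangle)$ whenever $|s|\le3/4$ and $|\xi-e_1|\le1/8$. For such $\xi$ it follows that
\[
\xi\cdot\nabla k\ge\frac c\rho\,1_{B_\rho(0)},\qquad|k|\le C,\qquad|\nabla k|\le\frac C{\langle x\rangle}\qquad\text{in }\R^2 .
\]
Let $\nu\ge0$ be a measure on $B_\delta(x_0)$ of mass at most $1+\mu(\bar\Omega)$. Let $\chi\in C_c^\infty(B)$ be a cutoff equal to one on $B_{2\delta}(x_0)$. Insert $w=\chi\,(k*\nu)$ in \eqref{divest}. Since
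\[
\int_B\langle z-x\rangle^{-1}\langle z-x'\rangle^{-1}dz\le C\log\frac{C}{\rho+|x-x'|},
\]
we obtain
\[
\frac1\rho\int\mu(B_\rho(x))\,d\nu(x)\le C+C\Big(\iint\log\frac C{\rho+|x-x'|}\,d\nu(x)\,d\nu(x')\Big)^{1/2}.
\]
First take a Dirac mass for $\nu$. This gives $\mu(B_\rho(x))\le C\rho|\log\rho|^{1/2}$ for $x\in B_\delta(x_0)$ and small $\rho$. Hence $\mu|_{B_\delta(x_0)}$ has finite logarithmic energy. Now take this measure for $\nu$. The right side is then bounded independently of $\rho$. A finite covering of $\Cc$ completes the proof.
\end{proof}

\begin{lemma}\label{rough}
Under \emph{(B)}, for small $\rho$,
\[
\omega(\rho)\le C\rho|\log\rho|,\qquad\|\nabla\lambda^1_\rho\|^2\le C\rho^{-1}|\log\rho| .
\]
\end{lemma}

\begin{proof}
It suffices to treat $\lambda_+^1$, since the argument for $\lambda^1_-$ differs only by a sign. As $u^*$ is continuous, $\lambda_+^1=\theta\lambda$ with a cutoff $\theta\in C_c^\infty(\Omega)$ such that $\lambda\ge0$ near $\supp\theta$. Put
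\[
N(x)=-\frac1{2\pi}\log|x|,\qquad\sigma=\mu\nabla y^*,\qquad U(x)=\int\nabla N(x-x')\cdot\nabla y^*(x')\,d\mu(x').
\]
Then $-\Delta U=\dv\sigma$, and $-\Delta(q-U)=g$ in $\Omega$ by \eqref{kkt}. Hence $\lambda-U=(q-U)-\beta u^*$ is locally bounded and locally in $H^1$. In particular,
\begin{equation}\label{onesided}
|U|\le U+C\qquad\text{near }\supp\theta .
\end{equation}
The first assertion follows because, on bounded sets, the $L^1$ norm of $\nabla N(\cdot+z)-\nabla N$ is $O(|z|\,|\log|z||)$.

For the second, let $V(x)=\rho^{-2}\int_{B_\rho(x)}|U|$. Then $V\le C/\rho$ and $\|V\|_{L^1(\Omega)}\le C$, so $\|V\|^2\le C/\rho$. Moreover,
\[
|U_\rho|+\rho|\nabla U_\rho|+|\nabla(\theta U)_\rho-\theta\nabla U_\rho|\le CV .
\]
It therefore remains to bound $\|\theta\nabla U_\rho\|$. Testing $-\Delta U_\rho=\dv\sigma_\rho$ with $\theta^2U_\rho$ gives
\begin{align*}
\|\theta\nabla U_\rho\|^2&=\frac12\int U_\rho^2\,\Delta(\theta^2)\,dz-\int\sigma_\rho\cdot\nabla(\theta^2U_\rho)\,dz\\
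&\le\frac C\rho+\frac C\rho\iint\eta_\rho(z-x)\,\theta^2(z)V(z)\,dz\,d\mu(x).
\end{align*}
For $|z-x|\le\rho$ we have $\theta^2(z)V(z)\le\theta^2(x)V(z)+C$. If $x\in\supp\theta$, then \eqref{onesided} also gives $V(z)\le C(\eta_{4\rho}*|U|)(x)\le C(U_{4\rho}(x)+C)$. Thus
\[
\|\theta\nabla U_\rho\|^2\le\frac C\rho\Big(1+\Big|\int\theta^2U_{4\rho}\,d\mu\Big|\Big).
\]
The kernel $\nabla N_{4\rho}$ is odd, so
\[
\int\theta^2U_{4\rho}\,d\mu=\frac12\iint\nabla N_{4\rho}(x-x')\cdot\big[\theta^2(x)\nabla y^*(x')-\theta^2(x')\nabla y^*(x)\big]\,d\mu(x)\,d\mu(x').
\]
Since $\Delta y^*$ is bounded, $\nabla y^*$ is log-Lipschitz in the interior of $\Omega$. With $s=|x-x'|$, the bracket is therefore at most $Cs(1+|\log s|)$ in modulus, and the kernel is at most $C/(\rho+s)$. So the integrand is bounded by $C|\log\rho|$.
\end{proof}

\section{Finite element discretization}

We now describe the discrete problem of \cite{PS} and two operators that connect it with the continuous one.

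Let $\Tc_h$ be a shape regular triangulation of $\Omega$ with element diameters $h_T\le h$. Let $Q_h$ be the $L^2$ projection onto piecewise constants, and let $D_h^2$ and $\Delta_h$ denote elementwise derivatives. The local space of \cite{NTW} is $\mathbb P_2(T)+b_T\mathbb P_1(T)$, where $b_T$ is the cubic bubble. Its nine degrees of freedom are the vertex values, the edge means of the function, and the edge means of its normal derivative. In the global space $V_h\subset H_0^1(\Omega)$ these are single valued, and those of the first two kinds vanish on $\partial\Omega$. Put
\[
\Ac_h(v,w)=\beta(D_h^2v,D_h^2w)+(v,w),\qquad\|v\|_h^2=\Ac_h(v,v).
\]
The discrete state $y_h^*$ minimizes $J_h(v_h)=\frac12\Ac_h(v_h,v_h)-(y_d,v_h)$ over
\[
\Kc_h=\{v_h\in V_h:\ |Q_h\nabla v_h|\le1,\ \ Q_hu_a\le Q_h(-\Delta_hv_h)\le Q_hu_b\}.
\]
By the divergence theorem, the edge means of $v$ determine $Q_h\nabla v$, and the edge means of $\partial_nv$ determine $Q_h\Delta_hv$. The latter means and the vertex values together determine $Q_hD_h^2v$.

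\medskip
\noindent\textbf{The interpolation operator.} For $v\in X$, let $\pi_hv\in V_h$ have the same degrees of freedom as $v$. By the preceding observation, $\pi_h\Kc\subset\Kc_h$. So $y_h^*$ exists and is unique. Since $\pi_h$ reproduces quadratics on each element, scaling gives
\begin{equation}\label{interp}
\|v-\pi_hv\|_h\le C\|D^2v-Q_hD^2v\| .
\end{equation}
We set $\Theta_h=\|D^2y^*-Q_hD^2y^*\|$.

\medskip
\noindent\textbf{The enriching operator.} We need one that preserves all three kinds of degrees of freedom.

\begin{lemma}\label{enrich}
There is a linear map $E_h:V_h\to W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$ such that
\begin{gather}
Q_h\nabla E_hv_h=Q_h\nabla v_h,\qquad Q_hD^2E_hv_h=Q_hD_h^2v_h,\label{moments}\\
h^{-2}\|v_h-E_hv_h\|+\|E_hv_h\|_{H^2(\Omega)}\le C\|v_h\|_h .\label{stab}
\end{gather}
\end{lemma}

\begin{proof}
Let $w$ be the Hsieh--Clough--Tocher function \cite[Section 6.1]{Cia} with the same vertex values and normal derivative means as $v_h$, and with the following vertex gradients. At a corner of $\Omega$ the gradient is zero. At any other vertex it is that of $v_h|_T$ for one adjacent triangle $T$. At a boundary vertex we choose $T$ with a boundary edge through that vertex. Then $w=0$ on $\partial\Omega$.

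For an interior edge $e$, let $\phi_e$ be a smooth radial bump with mean one on $e$, centred at its midpoint. We take its radius comparable to $|e|$, and so small that its support meets no other edge. Then $\partial_n\phi_e=0$ on $e$. The function
\[
E_hv_h=w+\sum_e\Big(\frac1{|e|}\int_e(v_h-w)\,ds\Big)\phi_e
\]
has the same degrees of freedom as $v_h$. This proves \eqref{moments}.

Fix $T$. Let $p$ be the affine interpolant of $v_h$ on $T$, and let $m_T$ be the $L^2$ norm of $D_h^2v_h$ on the triangles touching $T$. On each of them $\nabla v_h$ oscillates by at most $Cm_T$, and the edge means of $\nabla v_h$ are single valued. Hence $|\nabla v_h-\nabla p|\le Cm_T$ on all of them. If $T$ contains a corner, two independent tangential derivatives of $v_h$ vanish there, so also $|\nabla p|\le Cm_T$. By scaling, both $f=v_h-p$ and $f=E_hv_h-p$ satisfy
\[
h_T^{-2}\|f\|_{L^2(T)}+|f|_{H^2(T)}\le Cm_T .
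\]
Summation over $T$ gives \eqref{stab}.
\end{proof}

The discrete counterpart of $\ell$ is $\ell_h(w_h)=\Ac_h(\pi_hy^*,w_h)-(y_d,w_h)$.

\begin{lemma}\label{consist}
For all $w_h\in V_h$,
\[
|\ell_h(w_h)-\ell(E_hw_h)|\le C(\Theta_h+h^2)\|w_h\|_h .
\]
\end{lemma}

\begin{proof}
By \eqref{moments}, the difference equals
\[
\Ac_h(\pi_hy^*-y^*,w_h)+\beta\big(D^2y^*-Q_hD^2y^*,D_h^2(w_h-E_hw_h)\big)-(g,w_h-E_hw_h).
\]
Now apply \eqref{interp} and \eqref{stab}.
\end{proof}

\section{Error estimates}

This section contains the main result. We write $e_h=y_h^*-\pi_hy^*$.

\begin{theorem}\label{main}
Let $\Omega$ be a convex polygon, let the Slater condition hold, and let the meshes be shape regular. The following hold for all sufficiently small $h$.
\begin{itemize}
\item[\emph{(i)}] Assume \emph{(A)}, or assume \emph{(B)} and $u_a<u^*<u_b$ on $\Cc$. Then
\[
\|y^*-y_h^*\|_h\le C\big(h^{4/5}+\Theta_h\big).
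\]
\item[\emph{(ii)}] Assume \emph{(B)}. Then
\[
\|y^*-y_h^*\|_h\le C\big(h^{2/3}|\log h|^{1/2}+\Theta_h\big).
\]
\end{itemize}
\end{theorem}

We need two lemmas. The first uses only the discrete constraints, and requires neither (A) nor (B).

\begin{lemma}\label{dual}
Let $v=E_he_h$ and $\hat\sigma\in H^1(\Omega)^2$. Let $\hat\lambda=\hat\lambda_b-\hat\lambda_a$ with $0\le\hat\lambda_a,\hat\lambda_b\in H^1(\Omega)$. Then
\[
(\hat\lambda,-\Delta v)+(\hat\sigma,\nabla v)\le\Gamma+C\big(h\|\nabla\hat\lambda\|+h^2\|\nabla\hat\sigma\|\big)\|e_h\|_h,
\]
where
\[
\Gamma=(Q_h\hat\lambda_b,u_b-u^*)+(Q_h\hat\lambda_a,u^*-u_a)+\int_\Omega\big(|Q_h\hat\sigma|-Q_h\hat\sigma\cdot\nabla y^*\big)\,dx .
\]
\end{lemma}

\begin{proof}
By \eqref{moments} and $y_h^*\in\Kc_h$,
\[
Q_h(u_a-u^*)\le Q_h(-\Delta v)\le Q_h(u_b-u^*),\qquad|Q_h\nabla v+Q_h\nabla y^*|\le1 .
\]
Hence $(Q_h\hat\lambda,-\Delta v)+(Q_h\hat\sigma,\nabla v)\le\Gamma$. The remainder is
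\[
(\hat\lambda-Q_h\hat\lambda,-\Delta v)+(\hat\sigma-Q_h\hat\sigma,\nabla v-Q_h\nabla v).
\]
It is bounded by the Poincar\'e inequality on each triangle and \eqref{stab}.
\end{proof}

\begin{lemma}\label{smooth}
Assume \emph{(A)} or \emph{(B)}. There is $\rho_0>0$ such that, for $h\le\rho\le\rho_0$,
\[
-\ell(E_he_h)\le C\big(\rho^2+\rho\,\omega(4\rho)\big)+C\Big(\rho+h\|\nabla\lambda^1_\rho\|+\frac{h^2}{\rho^2}I(2\rho)^{1/2}\Big)\|e_h\|_h .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Smoothing.} Choose a cutoff $\zeta$ equal to one near $\Cc\cup\supp\lambda^1$, such that $\supp\zeta$ contains no corner and $u^*=0$ on $\partial\Omega$ near $\supp\zeta$. For $w\in X$, let $\tilde w$ be its odd extension across the sides. It is an $H^2$ function on a fixed neighbourhood of $\bar\Omega\cap\supp\zeta$. Put
\[
S_\rho w=w+\zeta\,(\eta_\rho*\tilde w-w).
\]
Since $\eta$ is radial, $S_\rho w\in X$. The extension $\tilde y$ of $y^*$ is locally in $H^3$, because $-\Delta\tilde y$ is the odd extension of $u^*$ and thus lies in $H^1$. The first moments of $\eta$ vanish, so
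\begin{equation}\label{moll}
\|w-S_\rho w\|_{H^1(\Omega)}\le C\rho\|w\|_{H^2(\Omega)},\qquad\|y^*-S_\rho y^*\|_{H^1(\Omega)}\le C\rho^2 .
\end{equation}
Form $\tilde\mu$ by adding to $\mu$, for each side, the mirror image of its part in a fixed thin strip along that side. Define
\[
\hat\sigma(z)=\int\eta_\rho(z-x)\nabla\tilde y(x)\,d\tilde\mu(x),\qquad
\hat\lambda_b=\lambda^0_++\eta_\rho*\lambda^1_+,\qquad\hat\lambda_a=\lambda^0_-+\eta_\rho*\lambda^1_- .
\]
Fubini's theorem and reflection give $\Lambda(S_\rho w)=(\lambda^1_\rho,-\Delta w)+(\hat\sigma,\nabla w)$. For $v=E_he_h$, we deduce from \eqref{Lambda} and \eqref{moll} that
\begin{equation}\label{resid}
-\ell(v)\le(\hat\lambda,-\Delta v)+(\hat\sigma,\nabla v)+C\rho\|e_h\|_h .
\end{equation}
Clearly $\|\nabla\hat\lambda\|\le C+\|\nabla\lambda^1_\rho\|$. Since $\tilde\mu(B_\rho(z))\le2\mu(B_\rho(z))$ for $z\in\Omega$, we also have
\[
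\|\nabla\hat\sigma\|^2\le C\rho^{-6}\int_\Omega\mu(B_\rho(z))^2\,dz\le C\rho^{-4}I(2\rho).
\]
In view of \eqref{resid} and Lemma \ref{dual}, it remains to show that $\Gamma\le C(\rho^2+\rho\,\omega(4\rho))$.

\emph{Step 2. The bound for $\Gamma$.} By \eqref{compl},
\[
(Q_h\lambda^0_+,u_b-u^*)=\big(Q_h\lambda^0_+-\lambda^0_+,\,(u_b-u^*)-Q_h(u_b-u^*)\big)\le Ch^2,
\]
and likewise for $\lambda^0_-$. Since $|\nabla\tilde y|=1$ on $\supp\tilde\mu$, the last term of $\Gamma$ is at most
\[
\int\!\!\int_\Omega Q_h[\eta_\rho(\cdot-x)](z)\,\big(1-\nabla\tilde y(x)\cdot\nabla y^*(z)\big)\,dz\,d\tilde\mu(x).
\]
For $h\le\rho$ we have $Q_h[\eta_\rho(\cdot-x)]\le C\eta_{4\rho}(\cdot-x)$. The factors $1-\nabla\tilde y(x)\cdot\nabla y^*(z)$, $u_b-u^*$ and $u^*-u_a$ are nonnegative. Therefore $\Gamma\le Ch^2+CD$, where
\[
D=\int(1-\nabla y^*\cdot\nabla S_{4\rho}y^*)\,d\mu+\big(\lambda^1_+,(u_b-u^*)_{4\rho}\big)+\big(\lambda^1_-,(u^*-u_a)_{4\rho}\big).
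\]
Using \eqref{compl} again, we rewrite this as
\[
D=\Lambda(y^*-S_{4\rho}y^*)-\big(\lambda^1_+,u_b-(u_b)_{4\rho}\big)+\big(\lambda^1_-,u_a-(u_a)_{4\rho}\big).
\]
The first term is $O(\rho^2)$ by \eqref{Lambda} and \eqref{moll}. Since $\eta$ is even,
\[
\big(\lambda^1_+,u_b-(u_b)_{4\rho}\big)=\frac12\iint\eta_{4\rho}(z)\big(\lambda^1_+(x+z)-\lambda^1_+(x)\big)\big(u_b(x+z)-u_b(x)\big)\,dx\,dz .
\]
This is at most $C\rho\,\omega(4\rho)$ in modulus, because $u_b$ is Lipschitz. The term with $u_a$ is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\pi_hy^*\in\Kc_h$, discrete optimality gives $\Ac_h(y_h^*,e_h)\le(y_d,e_h)$. By Lemma \ref{consist},
\[
\|e_h\|_h^2\le-\ell_h(e_h)\le-\ell(E_he_h)+C(\Theta_h+h^2)\|e_h\|_h .
\]
Lemma \ref{smooth}, Young's inequality and \eqref{interp} now yield, for $h\le\rho\le\rho_0$,
\[
\|y^*-y_h^*\|_h\le C\Theta_h+C\Big[\rho+\big(\rho\,\omega(4\rho)\big)^{1/2}+h\|\nabla\lambda^1_\rho\|+\frac{h^2}{\rho^2}I(2\rho)^{1/2}\Big].
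\]
In case (i) we have $\lambda^1=0$. By Lemma \ref{density} the bracket is at most $C(\rho+h^2\rho^{-3/2})$, and we choose $\rho=h^{4/5}$.

In case (ii) we use Lemma \ref{rough} and $I\le\mu(\bar\Omega)^2$. The bracket is at most
\[
C(\rho+h\rho^{-1/2})|\log\rho|^{1/2}+Ch^2\rho^{-2},
\]
and we choose $\rho=h^{2/3}$.
\end{proof}

Since $\|\Delta_hw\|\le(2/\beta)^{1/2}\|w\|_h$, the control inherits these orders.

\begin{corollary}
Let $u_h^*=-\Delta_hy_h^*$. Under the respective assumptions, both estimates of Theorem \ref{main} hold for $\|u^*-u_h^*\|_{L^2(\Omega)}$.
\end{corollary}

\begin{remark}
Let $\vartheta$ be the largest angle of $\Omega$. Under (A) or (B) we have $u^*\in H^1$, and hence $y^*\in H^{2+\alpha}$ for every $\alpha<\min\{1,\pi/\vartheta-1\}$ \cite{Dau,Gri}. So $\Theta_h\le Ch^\alpha$. The term $\Theta_h$ can thus be dropped in (i) if $\vartheta<5\pi/9$, and in (ii) if $\vartheta<3\pi/5$.

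On any convex polygon, and for $\alpha<1$ close to one, $y^*$ is the sum of an $H^{2+\alpha}$ function and multiples of the localized singular functions $r_j^{\pi/\vartheta_j}\sin(\pi\theta_j/\vartheta_j)$ of the obtuse corners \cite{Dau,Gri}. Choose $0<\kappa_j<\pi/\vartheta_j-1$. The usual graded meshes have $O(h^{-2})$ elements, with $h_T\le Ch^{1/\kappa_j}$ at the $j$th corner and $h_T\le Ch\min_Tr_j^{1-\kappa_j}$ elsewhere. On them the singular functions contribute $O(h)$ to $\Theta_h$. So $\Theta_h$ can be dropped in both estimates.
\end{remark}

\begin{remark}
The test problem in \cite{PS} has an additional discontinuous source in the state equation. It is not of the form \eqref{constraints}, and Theorem \ref{main} does not apply to it.
\end{remark}

\section{Examples}

In this section we prove lower bounds for three explicit problems. Throughout, $\beta=1$ and the meshes are quasi-uniform with $h=\max_Th_T$. In each example, a function $z_h$ that oscillates on the scale of the mesh hides a violation of the gradient bound from the averaged constraints.

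\begin{lemma}\label{lower}
Let $y^*\in H^3(\Omega)$ and $0<\tau<1$, and let $\varphi\in X$ satisfy $\ell(\varphi)<0$. Suppose there is $C_*$ such that the following hold for each $\delta\in(0,1)$, with $\eps=\delta h^{2\tau}$, as $h\to0$.
\begin{itemize}
\item[\emph{(a)}] There is $z_h\in V_h$ with $\pi_h(y^*+\eps\varphi)+z_h\in\Kc_h$ and
\[
Q_h\Delta_hz_h=0,\qquad\|z_h\|_h^2\le C_*\delta\eps,\qquad\|z_h\|=o(\eps).
\]
\item[\emph{(b)}] $-\ell(E_he_h)\le C_*\eps+C_\delta h^\tau\|e_h\|_h$.
\end{itemize}
Then $\|y^*-y_h^*\|_h\ge ch^\tau$ for all small $h$.
\end{lemma}

\begin{proof}
We have $\Theta_h\le Ch$, and $\ell_h(\pi_h\varphi)\to\ell(\varphi)$ by \eqref{interp}. By \eqref{moments},
\[
\ell(E_hz_h)=(u^*-Q_hu^*,-\Delta E_hz_h)-(g,E_hz_h).
\]
So Lemma \ref{consist} gives $|\ell_h(z_h)|\le Ch\|z_h\|_h+C\|z_h\|=o(\eps)$. Note that
\[
J_h(\pi_hy^*+w_h)-J_h(\pi_hy^*)=\ell_h(w_h)+\tfrac12\|w_h\|_h^2 .
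\]
Comparing $w_h=e_h$ with $w_h=\eps\pi_h\varphi+z_h$, we obtain $\ell_h(e_h)\le\eps(\ell(\varphi)+C_*\delta+o(1))$. A small fixed $\delta$ gives $-\ell_h(e_h)\ge c_1h^{2\tau}$ with $c_1>0$.

Now apply (b) with another $\delta$, so small that $C_*\delta\le c_1/2$. With Lemma \ref{consist}, this yields $\frac12c_1h^{2\tau}\le Ch^\tau\|e_h\|_h$. Finally, $\|y^*-y_h^*\|_h\ge\|e_h\|_h-Ch$.
\end{proof}

The states are built from smooth functions $a$ and $b$ of one variable, with $-1/2\le a'\le1$ and $0\le b\le1$. The support of $a$ lies in $(-1/4,1/4)$, and that of $b$ in $(-1,1)$. Since $1-b\ge0$, we have $b'^2\le2\|b''\|_{L^\infty}(1-b)$. Replacing $a$ by $sa(\cdot/s)$ with small $s$, we may assume that $\|a\|_{L^\infty}^2b'^2\le\frac12(1-b^2)$. Then
\begin{equation}\label{slack}
1-\big|\nabla\big(a(x_1)b(x_2)\big)\big|^2\ge b^2(1-a'^2)+\tfrac12(1-b^2)\ge\tfrac14\big[(1-a'^2)+(1-b^2)\big].
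\end{equation}
We fix a cutoff $\chi\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$. We put $\rho=\sqrt\eps$ and $\psi=\dist(\cdot,[-1,1]^2)$. The constant $M$ below is large and independent of $\delta$ and $h$.

\begin{exam}\label{ex1}
\emph{Under} (A), \emph{the error can be of exact order $h^{4/5}$ on uniform meshes.}

Let $\Omega=\{|x_1|+|x_2|<4\}$ and $k=1/n$ with $n\in\mathbb N$. Divide $\Omega$ into squares with vertices $(jk,ik)$, $i+j$ even, and split each square along its vertical diagonal. Thus $h=2k$.

Choose $a$ with $a'=1$ on an open interval $I_0$, and $b$ with $b(0)=1$ and $1-b^2\ge cx_2^2$ on $\Omega$. Let $0\le m\in C_c^\infty(I_0)$ be nonzero and small in $C^2$. Put
\[
y^*=a(x_1)b(x_2)+\tfrac1{12}m'(x_1)|x_2|^3\chi(x_2).
\]
The gradient of the second term is at most $C\|m\|_{C^2}x_2^2$. By \eqref{slack},
\begin{equation}\label{slack1}
1-|\nabla y^*|^2\ge c\,(x_2^2+1-a'^2).
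\end{equation}
We have $\Delta^2y^*=m'(x_1)\delta_0(x_2)+g$ with a bounded function $g$. Take $y_d=y^*+g$ and $u_b=-u_a=1+\|\Delta y^*\|_{L^\infty}$. Then \eqref{kkt} holds with $\lambda=0$ and $\mu=m\,dx_1$ on the axis $x_2=0$. So $y^*$ is the solution. Lemmas \ref{smooth} and \ref{density} give (b) with $\tau=4/5$.

For (a), take $\varphi=y^*$, so that $\ell(\varphi)=-\int m<0$. Let $A(s)=4\eps s\,\chi(s/(M\rho))$. Then $|A|\le4M\eps\rho$ and $|A'|\le C_0\eps$, with $C_0$ independent of $M$. On an edge with slope $\pm1$ and midpoint $x$, let $z_h$ have the mean $\pm\chi(x_1)A(x_2)$. Let all its other degrees of freedom vanish. Then $Q_h\Delta_hz_h=0$, so the discrete control bounds hold for small $h$.

Fix a triangle $T$, and let $G=Q_h\nabla y^*$ and $Z=Q_h\nabla z_h$ on $T$. We must show that $|(1+\eps)G+Z|\le1$. We have $|Z|\le CM\eps\rho/h$, and $|G_2|\le CM\rho$ if $Z\ne0$. Since $\eps=o(h)$,
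\begin{equation}\label{expand}
|(1+\eps)G+Z|^2\le|G|^2+2\eps+2G_1Z_1+o(\eps).
\end{equation}
If $a'\le3/4$ somewhere on $T$, then $|G|\le1-c$ by \eqref{slack1}, and this suffices because $Z\to0$. Otherwise $\chi(x_1)=1$ on $T$. Let $s$ be the height of the midpoint of the vertical edge of $T$. For both orientations of $T$, the divergence theorem gives
\[
Z_1=-\frac{A(s+k/2)-A(s-k/2)}k .
\]
If $T$ is within distance $M\rho/4$ of the axis, then $Z_1=-4\eps$ and $G_1\ge1/2$, since $h=o(\rho)$. If not, then $|Z_1|\le C_0\eps$ and $|G|^2\le1-cM^2\eps/16$. For large $M$ and small $h$, the right side of \eqref{expand} is at most one in both cases.

Finally, $z_h$ is supported on $O(\rho/h^2)$ triangles, and $|z_h|_{H^2(T)}\le C\eps\rho/h$ on each. Hence $\|z_h\|_h^2\le C\eps^{7/2}h^{-4}=C\delta^{5/2}\eps$, while $\|z_h\|\le C\eps\rho$. Lemma \ref{lower} and Theorem \ref{main} give
\[
ch^{4/5}\le\|y^*-y_h^*\|_h\le Ch^{4/5}.
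\]
\end{exam}

\begin{exam}\label{ex2}
\emph{Under} (B), \emph{the error can be at least $ch^{2/3}$ on every quasi-uniform family of meshes, even for a smooth state.}

Keep the same $\Omega$. Choose $a$ with $a'(0)=1$ and $1-a'^2\ge cx_1^2$ on $\Omega$, and choose $b$ equal to one exactly on $[-1/4,1/4]$. Let $y^*=a(x_1)b(x_2)$, so that $\Cc=\{0\}\times[-1/4,1/4]$. With a nonzero function $0\le m\in C_c^\infty(-1/4,1/4)$, put
\[
\mu=m\,dx_2\ \text{on }\Cc,\qquad\lambda=m(x_2)\chi(x_1)1_{\{x_1<0\}},\qquad u_b=u^*+\psi,\qquad u_a=-1-\|u^*\|_{L^\infty}.
\]
Integration by parts gives
\[
(\lambda,-\Delta v)+\int\partial_1v\,d\mu=-\int_{\{x_1<0\}}v\,\Delta\big(m(x_2)\chi(x_1)\big)\,dx .
\]
So \eqref{kkt} and \eqref{compl} hold with a bounded $y_d$. Let $\varphi\in C_c^\infty(\Omega)$ equal $x_1$ near $[-1,1]^2$. Then $\ell(\varphi)=-\int m<0$. For small $s>0$, both $y^*\pm s\varphi$ satisfy the control bounds, and $y^*-s\varphi$ is a Slater point.

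Condition (B) holds, and we may take $\lambda^1=\lambda$. Directly from the formula for $\lambda$, we have $\omega(\rho)\le C\rho$ and $\|\nabla\lambda_\rho\|^2\le C/\rho$. So Lemma \ref{smooth} gives (b) with $\tau=2/3$.

For (a), let
\[
z=-2\eps x_1\,\chi\big(x_1/(M\rho)\big)\chi(x_2).
\]
For small $h$ we have $|\nabla(\eps\varphi+z)|\le C_1\eps$, with $C_1$ independent of $M$. Thus $|\nabla(y^*+\eps\varphi+z)|\le1$ wherever $1-|\nabla y^*|\ge C_1\eps$. At the remaining points, \eqref{slack} gives $|x_1|\le C\rho$ and $|x_2|\le1/2$. For large $M$ we have there $\nabla(\eps\varphi+z)=-\eps e_1$ and $\partial_1y^*\ge1/2$. So $|\nabla(y^*+\eps\varphi+z)|\le1$ everywhere.

Let $z_h$ have the vertex values and edge means of $z$, but zero normal derivative means. Then $Q_h\nabla z_h=Q_h\nabla z$ and $Q_h\Delta_hz_h=0$. Hence $\pi_h(y^*+\eps\varphi)+z_h\in\Kc_h$. Subtracting a constant on $T$ and scaling gives
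\begin{equation}\label{zh}
|z_h|_{H^2(T)}\le C\|\nabla z\|_{L^\infty}\le C\eps .
\end{equation}
The support of $z$ meets $O(\rho/h^2)$ triangles. So $\|z_h\|_h^2\le C\eps^{5/2}h^{-2}=C\delta^{3/2}\eps$, while $\|z_h\|\le C\eps\rho$. Lemma \ref{lower} gives $\|y^*-y_h^*\|_h\ge ch^{2/3}$.
\end{exam}

\begin{exam}\label{ex3}
\emph{Under the Slater condition alone, the error can be at least $ch^{2/5}$ on every quasi-uniform family of meshes.}

Let $\Omega=(-2,2)\times(0,4)$ and $y^*=a(x_2)b(x_1)$. Here $a$ is needed only on $[0,4]$. We require
\[
a(0)=0,\qquad a'(0)=b(0)=1,\qquad1-a'^2\ge cx_2,\qquad1-b^2\ge cx_1^2 .
\]
By \eqref{slack}, $1-|\nabla y^*|^2\ge c(x_2+x_1^2)$, so $\Cc=\{0\}$. Also $u^*(x_1,0)=|a''(0)|\,b(x_1)\ge0$. Let $\Pi=x_2/(\pi|x|^2)$ and $\chi_0=\chi(x_1)\chi(x_2)$. Put
\[
\mu=\delta_0,\qquad\lambda_0=-u^*(x_1,0)\chi(x_2),\qquad\lambda=\lambda_0-\chi_0\Pi\le0,
\]
and take $u_a=u^*-\psi$ and $u_b=1+\|u^*\|_{L^\infty}$. Note that $u_a(0)>0$, so (A) and (B) fail.

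Write $\mathcal Rf=2\nabla\chi_0\cdot\nabla f+f\Delta\chi_0$. Since $\Pi$ is the Poisson kernel of the half plane,
\begin{equation}\label{green}
(\lambda,-\Delta v)+\partial_2v(0)=(\lambda_0,-\Delta v)+(\mathcal R\Pi,v)\qquad\forall v\in X.
\end{equation}
As $u^*+\lambda_0$ is smooth and vanishes on $\partial\Omega$, \eqref{kkt} and \eqref{compl} hold with a smooth $y_d$. Let $\varphi\in X$ be smooth and equal to $x_2$ near $[-1,1]^2\cap\bar\Omega$. Then $\ell(\varphi)=-1$, and $y^*-s\varphi$ is a Slater point for small $s>0$.

Take $\tau=2/5$, so that $h=o(\eps)$. For (a), repeat the construction of Example \ref{ex2} with $e_2$ in place of $e_1$ and
\[
z=-2\eps x_2\,\chi\big(x_2/(M\eps)\big)\chi\big(x_1/(M\rho)\big).
\]
The points with $1-|\nabla y^*|<C_1\eps$ now satisfy $x_2\le C\eps$ and $|x_1|\le C\rho$, so feasibility follows as before. The support of $z$ meets $O(\eps\rho/h^2)$ triangles. By \eqref{zh}, $\|z_h\|_h^2\le C\eps^{7/2}h^{-2}=C\delta^{5/2}\eps$, while $\|z_h\|\le C\eps^2$.

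For (b), let $0\le j\in C_c^\infty(-1,1)$ be even and nonincreasing on $[0,1]$, with integral one. Put
\[
\kappa(x)=\rho^{-3}j(x_1/\rho)\,j(x_2/\rho^2),\qquad\hat\Pi=\kappa*\Pi,\qquad\hat\lambda=\lambda_0-\chi_0\hat\Pi,\qquad\hat\sigma=2\kappa e_2 .
\]
The function $\hat\Pi$ is odd in $x_2$, and it is nonnegative for $x_2>0$ by the monotonicity of $j$. It satisfies $\Delta\hat\Pi=2\partial_2\kappa$. Hence
\[
(\hat\lambda,-\Delta v)+(\hat\sigma,\nabla v)=(\lambda_0,-\Delta v)+(\mathcal R\hat\Pi,v).
\]
The coefficients of $\mathcal R$ vanish near the origin. So, by \eqref{green}, the left side differs from $-\ell(v)$ by at most $C\rho\|v\|$.

Plancherel's theorem gives $\|\nabla\hat\Pi\|_{L^2(\R^2)}\le2\|\kappa\|_{L^2(\R^2)}$. Thus $\|\nabla\hat\lambda\|\le C\rho^{-3/2}$, and also $\|\nabla\hat\sigma\|\le C\rho^{-7/2}$. Apply Lemma \ref{dual} with $\hat\lambda_b=0$. We have $u^*=u_a$ on the support of $Q_h\hat\lambda$, and $1-\partial_2y^*\le C\rho^2$ on that of $Q_h\kappa$. So $\Gamma\le C\rho^2$, and since $h\le\rho^2$,
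\[
-\ell(E_he_h)\le C\rho^2+C(\rho+h\rho^{-3/2})\|e_h\|_h .
\]
This is (b). Lemma \ref{lower} gives $\|y^*-y_h^*\|_h\ge ch^{2/5}$. On polygons, therefore, an estimate of any order above $2/5$ for this method needs a hypothesis beyond the Slater condition.
\end{exam}

\end{document}
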